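\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{Var}

\begin{document}

\title[Random Partial Sphere Coverings in All Dimensions]{Central Limit Theorem and Edgeworth Expansion for Random Partial Sphere Coverings in All Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60D05; Secondary 60F05}
\keywords{Berry--Esseen bound, Edgeworth expansion, high-dimensional probability, random covering, Stein's method, stochastic geometry}

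\begin{abstract}
Let $V_N$ be the proportion of the sphere $\Sp$ covered by $N$ independent uniform caps of measure $1/N$. Hoehner and Th\"ale proved that $V_N$ is asymptotically normal if $d$ is at most a small multiple of $\log N$. We show that this holds whenever $N,d\ge2$ and $N+d\to\infty$. Our main result is a one-term Edgeworth expansion with an error bound valid for all $N,d\geq 2$. As $N\to\infty$, it reveals a threshold $\alpha_*\approx3.29$. The Kolmogorov distance to the normal law is $O(N^{-1/2})$ if $d\le\alpha\log N$ with $\alpha<\alpha_*$, and also if $d\ge N$. If $\alpha\log N\le d=o(N)$ with $\alpha>\alpha_*$, the distance is of larger order, and we determine it up to a factor $1+o(1)$. Its supremum over all dimensions is asymptotic to $c_*/\log N$, where $c_*\approx0.045$.
\end{abstract}

\maketitle

\section{Introduction and main results}

How close to Gaussian is the area covered by $N$ random spherical caps of measure $1/N$, and how does the answer depend on the dimension? Let $N,d\ge2$, let $\sigma$ be the uniform probability measure on $\Sp$, and write $C_N(x)$ for the cap with center $x$ and measure $1/N$. Given independent points $X_1,X_2,\ldots$ with law $\sigma$, put
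\[
V_N:=\sigma\Big(\bigcup_{i=1}^NC_N(X_i)\Big),\qquad W_N:=\frac{V_N-\E[V_N]}{\sqrt{\var(V_N)}}.
\]
We study the Kolmogorov distance
\[
\Delta_{N,d}:=\sup_{z\in\R}|\PP(W_N\le z)-\Phi(z)|,
\]
where $\Phi$ is the standard normal distribution function. Its density is denoted by $\varphi$.

Hoehner and Kur \cite{HK} introduced this model as a geometric balls-and-bins problem and estimated its mean and variance. Its relation to optimal partial coverings is studied in \cite{HK2}. For Euclidean coverage models in fixed dimension, Berry--Esseen bounds of order $N^{-1/2}$ are due to Goldstein and Penrose \cite{GP} and to Lachi\`eze-Rey and Peccati \cite{LRP}. On the sphere, Hoehner and Th\"ale \cite{HT} proved that $\Delta_{N,d}\le C_dN^{-1/2}$ for fixed $d$, and that for large $N$
\begin{equation}\label{eq:HT}
\Delta_{N,d}\le CN^{\alpha\log(2/c_1)-1/2}\qquad\text{if }d\le\alpha\log N,\quad\alpha<\frac1{2\log(2/c_1)}.
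\end{equation}
Here $c_1\in(0,1)$ is an absolute constant, so that necessarily $\alpha<0.73$. To our knowledge, \eqref{eq:HT} is the only earlier central limit theorem for $V_N$ in growing dimension. Its proof relies on the fact that two random caps rarely meet, which is false when $d$ is much larger than $\log N$.

Our main theorem has no restriction on the dimension. It is stated in terms of the centered overlaps $K_{ij}:=\sigma(C_N(X_i)\cap C_N(X_j))-N^{-2}$, through the number
\[
\gamma=\gamma_{N,d}:=\frac{\E[K_{12}K_{23}K_{31}]}{\E[K_{12}^2]^{3/2}}.
\]
We shall see that $0<\gamma\le d^{-1/2}$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $N,d\ge2$,
\[
\sup_{z\in\R}\Big|\PP(W_N\le z)-\Phi(z)-\frac{\sqrt2}{3}\gamma\,(z^2-1)\varphi(z)\Big|\le C\Big(\frac1{\sqrt N}+\frac{\gamma}{d^{1/4}}\Big).
\]
In particular,
\begin{equation}\label{eq:dK}
\Delta_{N,d}=\frac{\gamma}{3\sqrt\pi}\big(1+O(d^{-1/4})\big)+O(N^{-1/2}).
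\end{equation}
\end{theorem}

To turn \eqref{eq:dK} into explicit rates we need one elementary function. For $b\in[0,1]$, define $\rho,r\in[0,1]$ and $H(b)$ by
\begin{equation}\label{eq:H}
\begin{gathered}
b=\frac{\rho(1+\rho)}2=\frac{r(1+r)^2}{1+3r},\\
H(b):=2\log\frac{(1+2r)^4(1+3r)^2}{(1+3r+r^2)^5}-3\log\frac{8(1+\rho)}{(2+\rho)^3}.
\end{gathered}
\end{equation}
By Lemma~\ref{lem:signs} below, $H$ has a unique zero $b_*$ in $(0,1)$, and $H>0$ on $(0,b_*)$. Set $\alpha_*:=-2/\log(1-b_*)$. Numerically, $b_*\approx0.455$ and $\alpha_*\approx3.29$.

\begin{theorem}\label{thm:rates}
The following statements hold, where limits refer to $N\to\infty$ and $d=d(N)\geq2$.
\begin{enumerate}[\rm(i)]
\item If $\alpha<\alpha_*$ and $d\le\alpha\log N$, then $\Delta_{N,d}\le C_\alpha N^{-1/2}$. If $d\ge N$, then $\Delta_{N,d}\le CN^{-1/2}$.
\item If $\alpha>\alpha_*$ and $\alpha\log N\le d=o(N)$, then $\sqrt N\Delta_{N,d}\to\infty$ and $\Delta_{N,d}\sim\gamma/(3\sqrt\pi)$. If $d/\log N\to\alpha\in(\alpha_*,\infty)$, then
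\[
\Delta_{N,d}=N^{-\frac12+\frac\alpha4H(1-e^{-2/\alpha})+o(1)}.
\]
\item If $4(\log N)^2/d\to\tau\in[0,\infty)$ and $d=o(N)$, then
\[
\Delta_{N,d}\sim\frac1{3\sqrt{\pi d}}\Big(\frac{\tau}{e^\tau-1}\Big)^{3/2},
\]
where $\tau/(e^\tau-1):=1$ for $\tau=0$.
\item We have
\[
\sup_{d\ge2}\Delta_{N,d}\sim\frac{c_*}{\log N},\qquad c_*:=\frac1{6\sqrt\pi}\max_{\tau>0}\frac{\tau^2}{(e^\tau-1)^{3/2}}\approx0.045.
\]
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor:clt}
Along every sequence of pairs $N,d\ge2$ with $N+d\to\infty$, the variable $W_N$ converges in distribution to $\mathcal N(0,1)$.
\end{cor}

\begin{remark}
Part {\rm(i)} removes the polynomial loss in \eqref{eq:HT}, and it does so on a larger range of dimensions. Part {\rm(ii)} shows that $\alpha_*$ cannot be increased. The supremum in {\rm(iv)} is asymptotically attained at $d\approx6.6(\log N)^2$. We claim no lower bound for $\Delta_{N,d}$ in the ranges of {\rm(i)}, nor when $d/\log N\to\alpha_*$.
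\end{remark}

Let us describe the proof and the earlier ideas it uses. By rotation invariance, the Hoeffding decomposition of $V_N$ has no linear term. The quadratic term is a degenerate $U$-statistic with a varying kernel, of the type studied by Hall \cite{Hall}, and $-2\sqrt2\gamma$ is the skewness of the corresponding Gaussian quadratic form. However, discarding the higher terms would cost too much, so we apply Stein's method to $V_N$ itself.

We resample one point, in the spirit of Chatterjee \cite{Cha}, and handle the discontinuity of the test function with the monotonicity argument of Shao and Zhang \cite{SZ19,SZ25}. To reach an error smaller than $\gamma$, we solve the Stein equation twice. This device was used by Kim and Park \cite{KP} and by Fang and Liu \cite{FL}; see also Nourdin and Peccati \cite{NP} for exact Berry--Esseen asymptotics on Gaussian space. Two further ingredients make the estimates uniform in $d$. A consequence of spherical rearrangement (Lemma~\ref{lem:rearr}) replaces the locality used in \cite{HT}, and Lemma~\ref{lem:theta} bounds the kurtosis of $K_{12}$ in every dimension.

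\section{Preliminaries}

We write $A\lesssim B$ or $A=O(B)$ if $|A|\le CB$ with an absolute constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The symbols $\|\cdot\|_\beta$ and $\langle\cdot,\cdot\rangle$, and integrals without a specified measure, refer to $\sigma$. Norms of random variables are written $\|\cdot\|_{L^\beta}$. The operator $\E_j$ integrates out $X_j$, and $Z$ is a standard normal variable. Put $[m]:=\{1,\dots,m\}$, $p:=1/N$ and $q:=1-p$.

We use two quoted results. The first concerns the Stein equation.

\begin{prop}[{\cite[Lemmas 2.2 and 2.3]{CGS}}]\label{prop:stein}
The function $f_z(t):=\Phi(t\wedge z)(1-\Phi(t\vee z))/\varphi(t)$ solves
\begin{equation}\label{eq:stein}
f_z'(t)-tf_z(t)=\one\{t\le z\}-\Phi(z).
\end{equation}
It satisfies $0<f_z\le1$, and $tf_z(t)$ is increasing in $t$.
\end{prop}

We define $f_z'(z)$ by \eqref{eq:stein}. The continuous function $tf_z(t)$ has limits $\Phi(z)-1$ and $\Phi(z)$ at $\mp\infty$. Hence there is a probability measure $\mu_z$ on $\R$ with
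\begin{equation}\label{eq:mix}
f_z'(t)=\one\{t\le z\}-\int\one\{t\le y\}\,\mu_z(dy).
\end{equation}
In particular $|f_z'|\le1$, the function $f_z$ is unimodal, and both $f_z$ and $f_z'$ have total variation at most $2$.

\begin{prop}[Baernstein and Taylor \cite{BT}]\label{prop:BT}
Let $\kappa$ be bounded and nondecreasing on $[-1,1]$. Let $f,h$ be bounded measurable functions on $\Sp$, and let $f^*,h^*$ be their symmetric decreasing rearrangements about a common pole. Then
\[
\iint f(x)h(y)\kappa(x\cdot y)\le\iint f^*(x)h^*(y)\kappa(x\cdot y).
\]
\end{prop}

We also use two classical moment inequalities. The Efron--Stein inequality states that $\var(\Psi)\le\sum_i\E[(\Psi-\Psi_i)^2]$ if $\Psi$ and $\Psi_i$ are functions of $X_1,\dots,X_N$ and $\Psi_i$ does not depend on $X_i$. For martingale differences $m_j$ with filtration $(\mathcal F_j)$, the Burkholder--Rosenthal inequality \cite{Bur} states that
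\begin{equation}\label{eq:BR}
\E\Big(\sum_jm_j\Big)^4\lesssim\E\Big(\sum_j\E[m_j^2\mid\mathcal F_{j-1}]\Big)^2+\sum_j\E[m_j^4].
\end{equation}

Next we introduce the centered cap averaging operator. Write $C_N(x)=\{y:x\cdot y\ge a\}$ with $a\in[0,1)$, and put
\[
b:=a^2,\qquad\xi_x:=\one_{C_N(x)}-p,\qquad Pf(x):=N\langle\xi_x,f\rangle.
\]
Since $\xi_x(y)=\xi_y(x)$, the operator $P$ is self-adjoint. It annihilates constants. Define
\[
g(x\cdot y):=N\sigma(C_N(x)\cap C_N(y)),\qquad k(x,y):=P\xi_x(y)=g(x\cdot y)-p.
\]
Then $|k|\le1$, and $Nk$ is the kernel of $P^2$. We write $\|k\|_\beta$ for $\|k(x,\cdot)\|_\beta$, which does not depend on $x$. The variable $R:=X_1\cdot X_2$ has density $c_d(1-t^2)^{(d-3)/2}$, where $c_d\asymp\sqrt d$.

The diagonalization of $P$ is standard; see \cite{DX} for background and \cite{FZ} for a recent use in random geometric graphs. Let $L_j^d$ be the Gegenbauer polynomial of degree $j$ for $\Sp$, normalized by $L_j^d(1)=1$. Thus $L_1^d(t)=t$ and $L_2^d(t)=(dt^2-1)/(d-1)$. The spherical harmonics of degree $j\ge1$ form a space of dimension at least $d$, with equality for $j=1$. By the Funk--Hecke formula and the Gegenbauer differential equation, $P$ acts on this space as multiplication by
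\begin{equation}\label{eq:eig}
\lambda_j=\E[L_j^d(R)\mid R\ge a]=\lambda L_{j-1}^{d+2}(a),\qquad\lambda:=\lambda_1=\frac{Nc_d}{d-1}(1-b)^{(d-1)/2}.
\end{equation}
Laplace's formula $L_j^{d+2}(a)=\E(a+i\sqrt{1-b}\,R')^j$, where $R'$ is a coordinate of a uniform point of $\mathbb S^d$, gives
\begin{equation}\label{eq:gap}
|\lambda_j|\le\lambda\min\{1,\sqrt{b+1/d}\},\qquad j\ge2.
\end{equation}
So $P$ has operator norm $\lambda\le1$. Clearly $\lambda\ge\max\{a,\E|R|\}$. The identity $\lambda_2=a\lambda$ yields $\lambda^2\le\E[R^2\mid R\ge a]\le a\lambda+1/d$. Thus $\lambda\asymp a+d^{-1/2}$, and \eqref{eq:eig} becomes
\begin{equation}\label{eq:Nb}
N\asymp(1+\sqrt{bd})(1-b)^{-(d-1)/2}.
\end{equation}
Taking logarithms, we obtain
\begin{equation}\label{eq:logN}
bd\lesssim\log N,\qquad\frac{d-1}2\log\frac1{1-b}\sim\log N\quad\text{as $N\to\infty$, uniformly in $d$.}
\end{equation}

For even $m$ let $\Lambda_m:=\operatorname{tr}P^m$, and put $s:=\sqrt{\Lambda_4}$. Then
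\[
\|P^m\xi_x\|_2^2=\frac{\Lambda_{2m+2}}{N^2}\quad(m\geq0),\qquad\Lambda_2=N-1,\qquad\|k\|_2=\frac sN,\qquad\gamma=\frac{\Lambda_6}{s^3}.
\]
From the Cauchy--Schwarz inequality, the bound $\Lambda_m\ge d\lambda^m$ and $d\lambda^2\gtrsim1$, we get
\begin{equation}\label{eq:basic}
s^2\le N,\qquad s^4\le N\Lambda_6,\qquad\lambda\lesssim s,\qquad\gamma\le\frac{\lambda^2}s\le\min\big\{d^{-1/2},(\gamma/d)^{1/3}\big\}.
\end{equation}
Finally, define $\theta$ by
\begin{equation}\label{eq:theta}
\|k\|_4^4=\theta N\|k\|_2^4=\theta s^4/N^3,
\end{equation}
so that $N\theta$ is the kurtosis of $K_{12}$.

\section{Estimates for the overlap of two caps}

Project a uniform point of $\Sp$ onto a plane containing $x$ and $y$. The projection is rotation invariant, and its length exceeds $\ell\in[0,1)$ with probability $(1-\ell^2)^{(d-2)/2}$. Hence $g(t)=0$ for $t\le2b-1$, while for $2b-1<t<1$
\begin{equation}\label{eq:g}
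\begin{aligned}
g(t)&=\frac N\pi\int_{\frac12\arccos t}^{\arccos a}\Big(1-\frac b{\cos^2\phi}\Big)^{(d-2)/2}d\phi,\\
g'(t)&=\frac N{2\pi\sqrt{1-t^2}}\Big(1-\frac{2b}{1+t}\Big)^{(d-2)/2}.
\end{aligned}
\end{equation}
We first treat small $b$, which corresponds to large $d/\log N$.

\begin{lemma}\label{lem:small}
If $b\le1/4$, then $\theta\lesssim e^{Cb^2d}/N$ and $\gamma\gtrsim d^{-1/2}e^{-Cb^2d}$. If $d\to\infty$ and $b^2d\to\tau\in[0,\infty)$, then
\[
s^2\sim d\lambda^4\,\frac{e^\tau-1}\tau\qquad\text{and}\qquad\gamma\sim\frac1{\sqrt d}\Big(\frac\tau{e^\tau-1}\Big)^{3/2}.
\]
\end{lemma}

\begin{proof}
Let $U:=\sqrt dR$ and $Q:=\sqrt d\,(g(R)-g(0))/g'(0)$. The variable $k(X_1,X_2)$ is a multiple of $Q-\E Q$, and $\E[RNk(X_1,X_2)]=\lambda^2$. Therefore
\begin{equation}\label{eq:Q}
N\theta=\frac{\E(Q-\E Q)^4}{\var(Q)^2},\qquad\frac{s^2}{d\lambda^4}=\frac{\var(Q)}{\E[UQ]^2}.
\end{equation}
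By \eqref{eq:g}, for $t>2b-1$,
\[
\frac{g'(t)}{g'(0)}=\frac1{\sqrt{1-t^2}}\Big(1+\frac{2b}{1-2b}\cdot\frac t{1+t}\Big)^{(d-2)/2}.
\]
This is at most $(1-t^2)^{-1/2}e^{2bd|t|}$, and it is at least $1$ for $t\ge0$. It follows that $|Q|\le\frac\pi2|U|e^{2b\sqrt d|U|}$ and $UQ\ge U^2\one\{U\ge0\}$. The even moments of $U$ are at most those of $Z$, so $\E Q^4\lesssim e^{Cb^2d}$. Also $\E[UQ]\ge1/2$, and hence $\var(Q)\ge1/4$. The first two claims now follow from \eqref{eq:Q} and $\Lambda_6\ge d\lambda^6$.

If $d\to\infty$ and $b^2d\to\tau$, then $g'(y/\sqrt d)/g'(0)\to e^{\sqrt\tau y}$ locally uniformly. Thus $(U,Q)$ converges in law to $(Z,\int_0^Ze^{\sqrt\tau y}dy)$, and all moments converge by the bound on $|Q|$. So $\var(Q)\to e^\tau(e^\tau-1)/\tau$ and $\E[UQ]\to e^{\tau/2}$, which gives the asymptotics of $s^2$. Finally, \eqref{eq:gap} shows that $0\le\Lambda_6-d\lambda^6\le\lambda^2(b+1/d)s^2=o(d\lambda^6)$.
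\end{proof}

For $b$ bounded away from zero we use Laplace's method, in which three maxima occur. With $\rho,r$ as in \eqref{eq:H}, and with $w\in[0,1]$ defined by $b=w(1+w)/(4-2w)$, they are
\[
M_2:=\frac{8(1+\rho)}{(2+\rho)^3},\quad M_4:=\frac{512(1+w)(2-w)}{(4+w)^5},\quad M_\triangle:=\frac{(1+2r)^4(1+3r)^2}{(1+3r+r^2)^5}.
\]
Indeed, for $0<b<1$ put $\varepsilon:=1-b$ and substitute $t=1-\varepsilon x$ with $x\in[0,2]$. Then
\[
1-\frac{2b}{1+t}=\varepsilon\ell(x),\qquad\ell(x):=\frac{2-x}{2-\varepsilon x},
\]
and $\ell$ is concave and decreases from $1$ to $0$. We claim that
\begin{equation}\label{eq:max}
M_m=\max_xx(2-\varepsilon x)\ell(x)^m\quad(m=2,4),\qquad M_\triangle=\max_xx^2(3-2\varepsilon x)\ell(x)^3.
\end{equation}
These functions are log-concave where they are positive. Differentiation shows that their critical points are at $t=\rho,w,r$, respectively, that is, at
\begin{equation}\label{eq:crit}
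x=\frac2{2+\rho},\qquad x=\frac{4-2w}{4+w},\qquad x=\frac{1+3r}{1+3r+r^2}.
\end{equation}
Substituting these values gives \eqref{eq:max}. Note that $H=\log(M_\triangle^2/M_2^3)$.

\begin{lemma}\label{lem:signs}
We have $M_4<M_2^2$ for all $b\in(0,1]$. There is $b_*\in(0,1)$ such that $H>0$ on $(0,b_*)$ and $H<0$ on $(b_*,1]$.
\end{lemma}

\begin{proof}
To differentiate a maximum in \eqref{eq:max} with respect to $b$, we may keep $x$ fixed at the critical point. This gives
\[
\frac d{db}\log\frac{M_4}{M_2^2}=\frac4{(1+\rho)(2+\rho)}-\frac{6(2-w)}{(1+w)(4+w)}=\frac1b\Big(\frac{2\rho}{2+\rho}-\frac{3w}{4+w}\Big),
\]
which has the sign of $\rho-6w/(8-w)$. Since $\rho(1+\rho)=w(1+w)/(2-w)$, this is the sign of
\[
(1+w)(8-w)^2-6(2-w)(8+5w)=w^3+15w^2+36w-32.
\]
So $M_4/M_2^2$ first decreases and then increases. Its values at $b=0$ and $b=1$ are $1$ and $2916/3125$, which proves the first claim.

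In the same way,
\[
(1-b)H'(b)=1-\frac{6\rho}{1+\rho}+\frac{12r^2}{(1+r)(1+2r)}.
\]
This has the sign of $\mu/\nu-\rho$, where $\mu:=1+3r+14r^2$ and $\nu:=5+15r-2r^2$. We have $\rho(1+\rho)=2r(1+r)^2/(1+3r)$ and $\mu+\nu=6(1+r)(1+2r)$. Hence it is also the sign of
\[
3(1+2r)(1+3r)\mu-r(1+r)\nu^2=(1-r)(3+2r-68r^2-159r^3-52r^4+4r^5).
\]
The last factor, divided by $r^2$, is strictly decreasing on $(0,1)$ and changes sign there. So $H$ first increases and then decreases. It remains to note that $H(0)=0$ and $e^{H(1)}=(1296/3125)^2(27/16)^3<1$.
\end{proof}

\begin{lemma}\label{lem:large}
For every $b_0\in(0,1)$ there are constants $c,C>0$ such that $b\ge b_0$ implies
\[
\theta\le Ce^{-cd}\qquad\text{and}\qquad d^{-C}\le\gamma\sqrt N\,e^{-dH(b)/4}\le d^C.
\]
\end{lemma}

\begin{proof}
In this proof constants may depend on $b_0$, and $A\approx B$ means $d^{-C}\le A/B\le d^C$. Put $g_{ij}:=g(X_i\cdot X_j)$. Since $\Lambda_4\ge\Lambda_6\ge b_0^3$,
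\begin{equation}\label{eq:traces}
\Lambda_4\asymp\Lambda_4+1=N^2\E[g_{12}^2],\qquad\Lambda_6\asymp\Lambda_6+1=N^3\E[g_{12}g_{23}g_{31}].
\end{equation}

Suppose first that $d\le4$. By \cite[Lemma 9]{HT}, two random caps meet with probability at most $2^{d-1}/N$. As $\E g_{12}=1/N$, the Cauchy--Schwarz inequality and \eqref{eq:traces} give $s^2\asymp N$. The claims follow because $\theta\le N/s^2$ and $s/N\le\gamma\le1/s$.

Now let $d\ge5$. By \eqref{eq:Nb}, $N\varepsilon^{(d-1)/2}\approx1$, so \eqref{eq:g} gives
\[
g(1-\varepsilon x)\approx\int_x^2\ell(y)^{(d-2)/2}y^{-1/2}\,dy.
\]
Thus $g(1-\varepsilon x)\le d^C\ell(x)^{(d-2)/2}$ on $[0,2]$. Integrating over $[x,x+1/d]$ shows that $g(1-\varepsilon x)\ge d^{-C}\ell(x)^{d/2}$ for $x\le3/2$. On $[0,2]$, the variable $(1-R)/\varepsilon$ has density $\approx N^{-1}(x(2-\varepsilon x))^{(d-3)/2}$.

The off-diagonal entries of the Gram matrix $\Gamma$ of $X_1,X_2,X_3$ have joint density $c_d^2c_{d-1}(\det\Gamma)^{(d-4)/2}$ on the set where $\Gamma$ is positive definite. Write these entries as $1-\varepsilon x_i$, $i=1,2,3$. Then $\det\Gamma=\varepsilon^2D$, where
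\[
D:=2(x_1x_2+x_2x_3+x_3x_1)-x_1^2-x_2^2-x_3^2-2\varepsilon x_1x_2x_3.
\]
So $(x_1,x_2,x_3)$ has density $\approx N^{-2}D^{(d-4)/2}$ on that set. On the convex set where $\Gamma$ is positive definite and all $x_i<2$, the function $D\,\ell(x_1)\ell(x_2)\ell(x_3)$ is symmetric and log-concave. Its maximum is therefore attained on the diagonal, and equals $M_\triangle$.

We conclude that
\[
N\E[g_{12}^m]\approx M_m^{d/2}\quad(m=2,4),\qquad N^2\E[g_{12}g_{23}g_{31}]\approx M_\triangle^{d/2}.
\]
For the upper bounds, estimate each integrand by its maximum. Bounded shifts of the exponent are harmless, because $M_2,M_4,M_\triangle\asymp1$. For the lower bounds, integrate over a neighborhood of radius $c/d$ of the maximizer. The points \eqref{eq:crit} lie in $[2/5,1]$, and near them the maximized functions have bounded logarithmic derivatives.

Together with \eqref{eq:traces}, this gives $\gamma\sqrt N\approx(M_\triangle^2/M_2^3)^{d/4}$. Since $\|k\|_4^4\le16\,\E[g_{12}^4]$, it also gives $\theta\le d^C(M_4/M_2^2)^{d/2}$. By Lemma~\ref{lem:signs}, the maximum of $M_4/M_2^2$ on $[b_0,1]$ is less than $1$.
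\end{proof}

\begin{lemma}\label{lem:theta}
For all $N,d\ge2$ we have $\theta\lesssim1/d+1/N$.
\end{lemma}

\begin{proof}
By \eqref{eq:logN}, there is an absolute $b_0\in(0,1/4]$ such that the factor $e^{Cb^2d}$ in Lemma~\ref{lem:small} is at most $\sqrt N$ for $b\le b_0$. For $b\ge b_0$, apply Lemma~\ref{lem:large}. If $b\le b_0$ and $d\le\sqrt N$, then $\theta\lesssim N^{-1/2}\le1/d$. If $b\le b_0$ and $d>\sqrt N$, then $b^2d\lesssim(\log N)^2/d\lesssim1$, so $\theta\lesssim1/N$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Put
\[
\delta:=N^{-1/2}+\gamma d^{-1/4},\qquad\eta:=N^{-1/2}+\gamma^{2/3}d^{-1/6}.
\]
Lemma~\ref{lem:theta} and the bound $\gamma\le d^{-1/2}$ give
\begin{equation}\label{eq:errors}
\theta\lesssim1,\qquad\eta\lesssim1,\qquad\eta^{3/2}+\gamma\eta+\gamma\theta^{1/4}\lesssim\delta.
\end{equation}
We begin with a comparison inequality which preserves the cancellations in $P$.

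\begin{lemma}\label{lem:rearr}
Let $|f|\le1$ and $\|f\|_1\le2p$. Then $\|P^mf\|_\beta\le8\|P^m\xi_x\|_\beta$ for $m\in\{1,2\}$, $\beta\in\{2,4\}$ and $x\in\Sp$.
\end{lemma}

\begin{proof}
By considering $f_+/2$ and $f_-/2$, it suffices to prove the bound with constant $2$ when $0\le f\le1$ and $\int f\le p$. Choose $c\in[0,p]$ so that $f_1:=(1-c)f+c$ has integral $p$. Then $0\le f_1\le1$ and $P^mf_1=(1-c)P^mf$, where $1-c\ge1/2$.

Let $h$ be bounded, with norm $1$ in the dual of $L^\beta(\sigma)$. Let $E$ be a set of measure $p$ on which $P^mh$ takes its largest values. The kernels of $P$ and $P^2$ are nondecreasing functions of the inner product, the latter by \eqref{eq:g}. So Proposition~\ref{prop:BT} yields
\[
\langle h,P^mf_1\rangle\le\langle P^mh,\one_E\rangle\le\langle h^*,P^m\one_{C_N(x)}\rangle\le\|P^m\xi_x\|_\beta.
\]
Taking the supremum over $h$ finishes the proof.
\end{proof}

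For $I\subseteq[N]$ let $n_I(y):=\#\{i\in I:y\in C_N(X_i)\}$. A \emph{field based on $I$} is a random function $v=\omega(n_I)$ on $\Sp$, where $\omega$ is deterministic and bounded by an absolute constant. For $j\in I$ we have
\begin{equation}\label{eq:split}
v=\E_jv+\xi_{X_j}D_jv,\qquad D_jv:=\omega(n_{I\setminus\{j\}}+1)-\omega(n_{I\setminus\{j\}}),
\end{equation}
and both $\E_jv$ and $D_jv$ are fields based on $I\setminus\{j\}$. Iterating \eqref{eq:split} gives the Hoeffding decomposition
\begin{equation}\label{eq:hoeff}
v=\sum_{J\subseteq I}\widehat v(|J|)\prod_{j\in J}\xi_{X_j},
\end{equation}
with deterministic coefficients satisfying $|\widehat v(l)|\lesssim2^l$. Put $\zeta_x:=P^2\xi_x$.

\begin{lemma}\label{lem:fields}
Let $v$ be a field based on $I$, and let $x\in\Sp$.
\begin{enumerate}[\rm(a)]
\item For $j\in I$ and $\beta\in\{2,4\}$, we have $\E_j|P(v-\E_jv)(x)|^\beta\lesssim\|k\|_\beta^\beta$.
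\item $\E|Pv(x)|^4\lesssim s^4/N^2$.
\item $\E\|P^2v-\widehat v(1)\sum_{j\in I}\zeta_{X_j}\|_2^2\lesssim\sqrt\theta\,\Lambda_6/N$ and $\E\|P^2v\|_2^2\lesssim\Lambda_6/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:split}, $P(v-\E_jv)(x)=N\int\xi_x\xi_{X_j}D_jv=P(\xi_xD_jv)(X_j)$. Since $\|\xi_x\|_1\le2p$, Lemma~\ref{lem:rearr} gives (a).

The function $\E v$ is constant, so $Pv(x)$ is centered. Each $\E[v\mid X_1,\dots,X_j]$ is a field, so (a) applies to the martingale differences of $Pv(x)$. By \eqref{eq:BR} and \eqref{eq:theta},
\[
\E|Pv(x)|^4\lesssim N^2\|k\|_2^4+N\|k\|_4^4=(1+\theta)s^4/N^2,
\]
which is (b).

For (c), let $\kappa$ be the kernel of $P^4$. Its $L^2$ norm is $\sqrt{\Lambda_8}\le\sqrt{\Lambda_6}$. Since $\E[\xi_{X_j}(y)\xi_{X_j}(y')]=pk(y,y')$, for $|J|=l\ge2$ we have
\[
\E\Big\|P^2\prod_{j\in J}\xi_{X_j}\Big\|_2^2=p^l\iint\kappa\,k^l\le p^l\sqrt{\Lambda_6}\,\|k\|_4^2\le p^l\sqrt\theta\,\frac{\Lambda_6}N.
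\]
The last step uses \eqref{eq:theta} and $s^4\le N\Lambda_6$. Terms with different $J$ are orthogonal, and $\sum_l\binom Nlp^l4^l\le e^4$. This proves the first bound in (c). The second follows because $\E\|\sum_{j\in I}\zeta_{X_j}\|_2^2=|I|\Lambda_6/N^2$.
\end{proof}

The uncovered set of the first $m$ caps has indicator $u_m:=\prod_{j\le m}(q-\xi_{X_j})$, and $V_N=1-\int u_N$. We write $\varsigma^2:=\var(NV_N)$.

\begin{lemma}\label{lem:var}
We have $0\le\varsigma^2-\frac12q^{2N-3}s^2\lesssim s^3\sqrt{\theta/N}$. In particular, $\varsigma\asymp s$ and $\varsigma^2=\frac{s^2}{2e^2}(1+O(N^{-1}+\sqrt\theta))$.
\end{lemma}

\begin{proof}
Expanding the product $u_N$ gives
\[
\varsigma^2=N^2\sum_{l=1}^N\binom Nlq^{2(N-l)}p^l\iint k^l.
\]
Each summand is a variance and so is nonnegative. The term $l=1$ vanishes, and the term $l=2$ contributes $\frac12q^{2N-3}s^2$. The rest is at most $N^2\|k\|_3^3\le N^2\|k\|_2\|k\|_4^2=s^3\sqrt{\theta/N}$. The last claims follow from $s^2\le N$.
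\end{proof}

The next lemma is the source of the Edgeworth term.

\begin{lemma}\label{lem:cubic}
If $v_0,v_1,v_2$ are fields based on $[N-1]$, then
\[
\E\Big|\frac N{s^3}\int v_0\,(P^2v_1)(P^2v_2)-\gamma\,\widehat v_0(0)\widehat v_1(1)\widehat v_2(1)\Big|\lesssim\delta.
\]
\end{lemma}

\begin{proof}
Let $Y:=\sum_{j<N}\zeta_{X_j}$ and $S:=\int v_0Y^2$. By Lemma~\ref{lem:fields}(c) and the Cauchy--Schwarz inequality, replacing $P^2v_i$ by $\widehat v_i(1)Y$ for $i=1,2$ causes an error $O(\gamma\theta^{1/4})$. So it suffices to prove that
\begin{equation}\label{eq:S}
\Big|\E S-\widehat v_0(0)\frac{\Lambda_6}N\Big|\lesssim\frac{s^3}{N^{3/2}},\qquad\sqrt{\var(S)}\lesssim\frac{\Lambda_6}{N\sqrt d}+\frac{s^3}{N^{3/2}}.
\end{equation}
The function $\zeta_x(y)=N\langle\xi_y,P\xi_x\rangle$ is symmetric in $x$ and $y$, has mean zero, and is bounded by $s/\sqrt N$. Lemma~\ref{lem:rearr} gives
\[
\int|\xi_x\zeta_x|=\big\langle P(|\xi_x|\operatorname{sign}\zeta_x),P\xi_x\big\rangle\lesssim s^2/N^2.
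\]
Therefore
\begin{equation}\label{eq:xizeta}
\int|\xi_x|\zeta_x^2\lesssim s^3N^{-5/2}.
\end{equation}
By \eqref{eq:hoeff} and rotation invariance, for any $x\in\Sp$,
\[
\E S=(N-1)\Big(\widehat v_0(0)\|\zeta_x\|_2^2+\widehat v_0(1)\int\xi_x\zeta_x^2\Big)+(N-1)(N-2)\widehat v_0(2)\langle\xi_x,\zeta_x\rangle^2.
\]
Here $\|\zeta_x\|_2^2=\Lambda_6/N^2$ and $\langle\xi_x,\zeta_x\rangle=s^2/N^2$. Since $\Lambda_6\le s^3$ and $s\le\sqrt N$, the first bound in \eqref{eq:S} follows.

For the variance, put $x:=X_1$, $\widetilde v:=\E_1v_0$ and $\widetilde Y:=Y-\zeta_x$. Neither $\widetilde v$ nor $\widetilde Y$ depends on $X_1$, and
\[
S-\int\widetilde v\,\widetilde Y^2=2pP^3(\widetilde v\,\widetilde Y)(x)+\int\widetilde v\,\zeta_x^2+\int\xi_x(D_1v_0)(\widetilde Y+\zeta_x)^2.
\]
The first term has $L^2$ norm $\lesssim p\lambda^3\sqrt{\Lambda_6/N}\le\Lambda_6N^{-3/2}d^{-1/2}$. The second term is $O(s^3/N^2)$. For the third, note that $\Lambda_6\le\lambda^2s^2\lesssim s^4$ by \eqref{eq:basic}. Hence, for each $y$,
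\[
\E[\widetilde Y(y)^4]\le3N^2\|\zeta_y\|_2^4+N\|\zeta_y\|_\infty^2\|\zeta_y\|_2^2\le\frac{3\Lambda_6^2+s^2\Lambda_6}{N^2}\lesssim\frac{s^6}{N^2}.
\]
By \eqref{eq:xizeta} and Minkowski's inequality, applied conditionally on $x$, the third term has $L^2$ norm $O(s^3/N^2)$. The Efron--Stein inequality now gives the second bound in \eqref{eq:S}.
\end{proof}

We now set up Stein's method. Write $W:=W_N$. A random variable is called \emph{symmetric} if it is a symmetric function of $X_1,\dots,X_N$. The martingale decomposition of $W$ is
\[
W=\frac1\varsigma\sum_{j=1}^Nq^{N-j}Pu_{j-1}(X_j).
\]
Let $u:=u_{N-1}$, and let $v$ be the average of $\frac1N\sum_jq^{N-j}u_{j-1}$ over all permutations of $X_1,\dots,X_{N-1}$. At each point of the sphere, $v$ is the same symmetric function of the $N-1$ cap indicators. So $v=\omega(n_{[N-1]})$ with $0\le\omega\le1$, and we set $\omega(N):=0$. The linear coefficients of $u_{j-1}$ sum to $-(j-1)q^{j-2}$, whence
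\begin{equation}\label{eq:coeff}
\widehat u(1)=-q^{N-2},\qquad\widehat v(1)=-\tfrac12q^{N-2}.
\end{equation}
Define
\[
A:=\frac1\varsigma Pu(X_N),\qquad B:=\frac N\varsigma Pv(X_N),\qquad W_0:=\E_NW=W-A.
\]
Then $\E_NA=\E_NB=0$, and Lemma~\ref{lem:fields}(b) gives
\begin{equation}\label{eq:AB}
\|A\|_{L^4}\lesssim N^{-1/2},\qquad\|B\|_{L^4}\lesssim N^{1/2}.
\end{equation}
Interchange $X_j$ and $X_N$ in the $j$th term of $W$, and then average over permutations of the first $N-1$ points. This shows that
\begin{equation}\label{eq:cov}
\E[W\Psi]=\E[B\Psi]\qquad\text{for every bounded symmetric }\Psi.
\end{equation}
In particular, $T_0:=\E_N[AB]=N\varsigma^{-2}\langle Pu,Pv\rangle$ has mean $\E W^2=1$. We also need its symmetric counterpart
\[
T:=\frac N{\varsigma^2}\big\langle Pu_N,P\omega(n_{[N]})\big\rangle.
\]

\begin{lemma}\label{lem:T}
We have
\[
\|T-T_0\|_{L^2}\lesssim\frac\eta{\sqrt N},\qquad|\E T-1|\lesssim\frac1N,\qquad\|T-1\|_{L^2}\lesssim\eta,
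\]
and $\E\big|\E_N[BT]+\sqrt2\gamma\big|\lesssim\delta$.
\end{lemma}

\begin{proof}
Let $\chi:=\one_{C_N(X_N)}$. Then $u_N=u+\chi u^\circ$ and $\omega(n_{[N]})=v+\chi v^\circ$, where $u^\circ:=-u$ and $v^\circ:=\omega(n_{[N-1]}+1)-\omega(n_{[N-1]})$ are fields based on $[N-1]$. With $h:=u^\circ P^2v+v^\circ P^2u$, we obtain
\begin{equation}\label{eq:TT}
T=T_0+\varsigma^{-2}Ph(X_N)+\mathcal R,
\end{equation}
where
\[
\varsigma^2\mathcal R=\langle Pu^\circ,Pv\rangle+\langle Pv^\circ,Pu\rangle+N\big\langle P(\chi u^\circ),P(\chi v^\circ)\big\rangle.
\]
Lemmas~\ref{lem:fields}(b) and~\ref{lem:rearr} give $\|\mathcal R\|_{L^2}\lesssim1/N$. The middle term of \eqref{eq:TT} is centered. By Lemma~\ref{lem:fields}(c) and \eqref{eq:basic}, its second moment is
\[
\lesssim\frac{\lambda^2\Lambda_6}{Ns^4}=\frac\gamma N\cdot\frac{\lambda^2}s\le\frac{\eta^2}N.
\]
This proves the first two bounds. The third follows from them by symmetry and the Efron--Stein inequality.

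Multiplying \eqref{eq:TT} by $B$ and integrating out $X_N$ gives
\[
\E_N[BT]=\frac N{\varsigma^3}\int\big(u^\circ(P^2v)^2+v^\circ(P^2u)(P^2v)\big)+\E_N[B\mathcal R],
\]
and $\E|B\mathcal R|\lesssim N^{-1/2}$. We have $\E u^\circ=-q^{N-1}$. The numbers $\E v^\circ$ and $\widehat v(1)$ are the means of $\omega(n+1)-\omega(n)$ for $n$ binomial with $N-1$ and $N-2$ trials, respectively, so they differ by $O(1/N)$. By \eqref{eq:coeff},
\[
(\E u^\circ)\,\widehat v(1)^2+(\E v^\circ)\,\widehat u(1)\widehat v(1)=-\tfrac12e^{-3}+O(1/N).
\]
Moreover, $s^3/\varsigma^3=2^{3/2}e^3+O(N^{-1}+\sqrt\theta)$ by Lemma~\ref{lem:var}. The last claim now follows from Lemma~\ref{lem:cubic} and \eqref{eq:errors}.
\end{proof}

In what follows, a prime on a random variable means that $X_N$ has been replaced by an independent copy. Thus $W-W'=A-A'$. Writing $X:=(X_1,\dots,X_N)$, put
\[
\Xi_1:=\E\big[|B-B'|(A-A')\mid X\big],\qquad\Xi_2:=\E[AB-A'B'\mid X]=AB-T_0.
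\]

\begin{lemma}\label{lem:Xi}
If $\Psi$ is symmetric and $|\Psi|\lesssim1$, then $|\E[\Xi_i\Psi]|\lesssim N^{-1/2}$ for $i=1,2$.
\end{lemma}

\begin{proof}
Let $\Xi\in\{\Xi_1,\Xi_2\}$. It is invariant under permutations of $X_1,\dots,X_{N-1}$. Also $\E_N\Xi=0$ by antisymmetry, and $\E\Xi^2\lesssim1$ by \eqref{eq:AB}. Let $\Xi^{(j)}$ be obtained from $\Xi$ by interchanging $X_j$ and $X_N$. Then $\E[\Xi\Psi]=\E[\Psi\frac1N\sum_j\Xi^{(j)}]$. Since $\E_N\Xi=\E_1\Xi^{(1)}=0$,
\[
\E[\Xi\,\Xi^{(1)}]=\E\big[(\Xi-\E_1\Xi)(\Xi^{(1)}-\E_N\Xi^{(1)})\big]\le\E(\Xi-\E_1\Xi)^2.
\]
Consequently, for any $\widetilde\Xi$ that does not depend on $X_1$,
\[
\E\Big(\frac1N\sum_j\Xi^{(j)}\Big)^2\le\frac{\E\Xi^2}N+\E(\Xi-\widetilde\Xi)^2.
\]
Define $\widetilde\Xi$ like $\Xi$, with $\E_1u$ and $\E_1v$ in place of $u$ and $v$. Put
\[
a_0:=P\E_1u,\qquad a_1:=Pu-a_0,\qquad b_0:=P\E_1v,\qquad b_1:=Pv-b_0.
\]
Then $|\Xi-\widetilde\Xi|$ is at most the conditional expectation, given $X$, of
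\[
\frac N{\varsigma^2}\sum_{x,y\in\{X_N,X_N'\}}\big(|a_1(x)b_0(y)|+|a_0(x)b_1(y)|+|a_1(x)b_1(y)|\big).
\]
Fix $x$ and $y$, and integrate out $X_1$ first. By Lemma~\ref{lem:fields}(a) and (b), the first two products have second moment $\lesssim\|k\|_2^2s^2/N=s^4/N^3$. The third has second moment $\lesssim\|k\|_4^4\lesssim s^4/N^3$. Hence $\E(\Xi-\widetilde\Xi)^2\lesssim1/N$, and the claim follows.
\end{proof}

Call a Lipschitz function $f:\R\to\R$, together with a fixed version $f'$ of its derivative, \emph{admissible} if $\sup|f|$, $\sup|f'|$ and the total variation of $f'$ are at most $4$.

\begin{lemma}\label{lem:ibp}
Let $f$ be admissible. Let $G$ be symmetric, with $|G|\le1$ and $\|G-G'\|_{L^2}\lesssim N^{-1/2}$. Then
\[
\E[WGf(W)]=\E[TGf'(W)]+\E\big[f(W_0)\,\E_N[BG]\big]+O(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cov} and the exchangeability of $X_N$ and $X_N'$, the left-hand side equals
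\[
\tfrac12\E\big[(B-B')G(f(W)-f(W'))\big]+\tfrac12\E\big[(B-B')(G-G')f(W')\big].
\]
In the second term, replace $f(W')$ by $f(W_0)$. The error is
\[
\lesssim\|B\|_{L^4}\|A\|_{L^4}\|G-G'\|_{L^2}\lesssim N^{-1/2},
\]
and the term becomes $\E[f(W_0)\E_N[BG]]$.

For the first term, let $m(t)$ be the total variation of $f'$ on $(-\infty,t]$. Since $m$ is nondecreasing,
\[
|f(W)-f(W')-f'(W)(A-A')|\le(A-A')(m(W)-m(W')).
\]
Replacing $f(W)-f(W')$ by $f'(W)(A-A')$ therefore causes an error of at most
\[
\tfrac12\E\big[|B-B'|(A-A')(m(W)-m(W'))\big]=\E[\Xi_1m(W)].
\]
This is $O(N^{-1/2})$ by Lemma~\ref{lem:Xi}. Finally,
\[
\tfrac12\E[(B-B')(A-A')\mid X]=T_0+\tfrac12\Xi_2.
\]
The contribution of $\Xi_2$ is $O(N^{-1/2})$ by Lemma~\ref{lem:Xi}, and Lemma~\ref{lem:T} allows us to replace $T_0$ by $T$.
\end{proof}

We apply this identity twice, first with $G=1$ and then with a truncation of $T-1$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
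By \eqref{eq:stein} and Lemma~\ref{lem:ibp} with $G=1$,
\begin{equation}\label{eq:first}
\PP(W\le z)-\Phi(z)=-\E[(T-1)f_z'(W)]+O(N^{-1/2}).
\end{equation}
In particular, $\Delta_{N,d}\lesssim\eta$.

Now let $G:=\max\{-1,\min\{1,T-1\}\}$. Then $|T-1-G|\le(T-1)^2$ and $|G-G'|\le|T-T'|$. By Lemma~\ref{lem:T}, $G$ satisfies the assumptions of Lemma~\ref{lem:ibp}, and
\begin{equation}\label{eq:G}
\E|T-1-G|+|\E G|\lesssim\eta^2\lesssim\delta.
\end{equation}
The difference $(T-G)-(T'-G')$ is bounded in absolute value by $|T-T'|$. It vanishes unless $|T-1|>1$ or $|T'-1|>1$, an event of probability $O(\eta^2)$. We have
\[
\E_N[B(T-G)]=\tfrac12\E\big[(B-B')\big((T-G)-(T'-G')\big)\mid X_1,\dots,X_{N-1}\big].
\]
By H\"older's inequality, the $L^1$ norm of this variable is $\lesssim\|B\|_{L^4}\|T-T'\|_{L^2}\,\eta^{1/2}\lesssim\eta^{3/2}$. Together with Lemma~\ref{lem:T} and \eqref{eq:errors}, this gives
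\begin{equation}\label{eq:BG}
\E\big|\E_N[BG]+\sqrt2\gamma\big|\lesssim\delta.
\end{equation}

Put $F:=f_z-\int f_y\,\mu_z(dy)$ and $F':=f_z'-\int f_y'\,\mu_z(dy)$. Then $F$ is admissible and has total variation at most $4$. By \eqref{eq:stein} and \eqref{eq:mix}, for every $t\in\R$,
\begin{equation}\label{eq:second}
F'(t)-tF(t)=f_z'(t)-\E f_z'(Z).
\end{equation}
Combining \eqref{eq:first}--\eqref{eq:second} with Lemma~\ref{lem:ibp}, we find
\begin{align*}
\PP(W\le z)-\Phi(z)&=\E\big[G(WF(W)-F'(W))\big]+O(\delta)\\
&=\E[(T-1)GF'(W)]+\E\big[F(W_0)\E_N[BG]\big]+O(\delta)\\
&=-\sqrt2\gamma\,\E F(W_0)+O(\delta).
\end{align*}
In the last step we used $\E|(T-1)G|\lesssim\eta^2$. Since $F$ is Lipschitz and of bounded variation,
\[
|\E F(W_0)-\E F(Z)|\lesssim\E|A|+\Delta_{N,d}\lesssim\eta.
\]
As $\gamma\eta\lesssim\delta$, it remains to compute $\E F(Z)$.

For a polynomial $h$ and a bounded Lipschitz function $f$, Gaussian integration by parts gives $\E[h(Z)(f'(Z)-Zf(Z))]=-\E[h'(Z)f(Z)]$. We use this with $h(t)=t$ for both $F$ and $f_z$, and then with $h(t)=t^3-3t$ for $f_z$. The result is
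\begin{align*}
\E F(Z)&=-\E[Zf_z'(Z)]=-\E[(Z^2-1)f_z(Z)]\\
&=\tfrac13\E[(Z^3-3Z)\one\{Z\le z\}]=-\tfrac13(z^2-1)\varphi(z).
\end{align*}
This proves the expansion. Formula \eqref{eq:dK} follows because $\max_z|z^2-1|\varphi(z)=1/\sqrt{2\pi}$.
\end{proof}

\section{Proofs of Theorem \ref{thm:rates} and Corollary \ref{cor:clt}}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
(i) Let $d\le\alpha\log N$ with $\alpha<\alpha_*$. By \eqref{eq:logN}, there is $b_1>b_*$, depending only on $\alpha$, such that $b\ge b_1$ for all large $N$. The maximum of $H$ on $[b_1,1]$ is negative, so Lemma~\ref{lem:large} gives $\gamma\le C_\alpha N^{-1/2}$. Small values of $N$ are absorbed in the constant. If $d\ge N$, then $\gamma\le d^{-1/2}\le N^{-1/2}$. In both cases the claim follows from \eqref{eq:dK}.

(ii) By \eqref{eq:dK}, the first two claims follow once we show that $\gamma\sqrt N\to\infty$. By \eqref{eq:logN}, we may pass to a subsequence along which $b$ converges to a limit in $[0,b_*)$. If the limit is positive, apply Lemmas~\ref{lem:signs} and~\ref{lem:large}. If it is zero, then $b^2d=o(\log N)$ and $b^2d\lesssim(\log N)^2/d$. Lemma~\ref{lem:small} then gives $\gamma\ge N^{-o(1)}$ when $d\le(\log N)^2$, and $\gamma\gtrsim d^{-1/2}$ otherwise. Since $d=o(N)$, this suffices. If $d/\log N\to\alpha$, then $b\to1-e^{-2/\alpha}$, and Lemma~\ref{lem:large} gives the stated exponent.

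(iii) Here \eqref{eq:logN} gives $b\to0$ and $bd\sim2\log N$, so $b^2d\to\tau$. Apply (ii) and Lemma~\ref{lem:small}.

(iv) Consider any sequence with $N\to\infty$ along which $4(\log N)^2/d\to\tau\in[0,\infty]$. By compactness, it suffices to show that
\[
\Delta_{N,d}\log N\to\frac1{6\sqrt\pi}\,\frac{\tau^2}{(e^\tau-1)^{3/2}},
\]
where the right-hand side is read as $0$ for $\tau\in\{0,\infty\}$. For $\tau<\infty$ we have $b^2d\to\tau$ as in (iii), and the claim follows from \eqref{eq:dK} and Lemma~\ref{lem:small}.

Let $\tau=\infty$. By (i), we may assume that $d\ge\frac12\alpha_*\log N$. Then $b$ stays away from $1$, and \eqref{eq:logN} gives $bd\gtrsim\log N$. By \eqref{eq:eig}, for large $N$,
\[
\lambda_3=\lambda\,\frac{(d+2)b-1}{d+1}\ge\frac{\lambda b}2.
\]
The harmonics of degree $3$ form a space of dimension $d(d-1)(d+4)/6$, so $s^2\gtrsim d^3\lambda^4b^4$. Therefore
\[
\gamma\le\frac{\lambda^2}s\lesssim\frac{\sqrt d}{(\log N)^2}=o\Big(\frac1{\log N}\Big),
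\]
and \eqref{eq:dK} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
By Theorem~\ref{thm:rates}(iv) and a subsequence argument, we may assume that $N$ is fixed and $d\to\infty$. Then $bd$ and $\lambda^2d$ are bounded, so Lemma~\ref{lem:small} gives $s^2\sim d\lambda^4\to0$. By Lemma~\ref{lem:var}, $\varsigma^2\sim\frac12q^{2N-3}d\lambda^4$.

The variable
\[
U:=\binom N2^{-1/2}\sum_{i<j\le N}\sqrt d\,X_i\cdot X_j
\]
has mean $0$ and variance $1$. Represent the $X_i$ as normalized Gaussian vectors. The multivariate central limit theorem then shows that the summands converge jointly to independent standard normal variables, so $U$ is asymptotically standard normal. Expanding $u_N$, we get
\[
\E[NV_N\,(X_1\cdot X_2)]=-q^{N-2}\E[Rk(X_1,X_2)]=-q^{N-2}\lambda^2/N.
\]
Thus $\E[W_NU]=-\varsigma^{-1}(\frac12q^{2N-3}d\lambda^4)^{1/2}\to-1$. It follows that $W_N+U\to0$ in $L^2$, which proves the corollary.
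\end{proof}

\end{document}
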